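# Asymptotic normality of marginal posterior distributions in linear models of nearly linear dimension

Claude

*Autonomous unpublished manuscript*

We consider the posterior distribution of $k$ linear functionals of the $p$ coefficients in a linear model with $n$ observations. The error density need only have finite Fisher information, and the design need only have largest leverage $o(1/\log n)$. We bound the total variation error of the normal approximation by an explicit quantity built from the leverages and a modulus of smoothness of the density. For non-normal errors whose score has a finite fourth moment, the approximation holds if and only if this quantity tends to zero. In balanced designs with $p\log n/n\to0$, any fixed number of functionals is asymptotically normal under the posterior. For growing $k$, the exact condition is $kp/n\to0$ for smooth non-normal densities and $k^2p/n\to0$ for the Laplace density.

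*Keywords:* Bernstein–von Mises theorem; Fisher information; leverage; linear model; marginal posterior distribution

## 1. Introduction

Suppose that real observations are generated by

$$y_i=\mathbf x_i^{\mathrm T}\boldsymbol\beta+\epsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

with known design vectors $\mathbf x_i\in\mathbb R^p$ and independent errors having a known common density $f$. The dimension $p$ may grow with $n$. Interest often lies in $k$ linear combinations $\mathbf C\boldsymbol\beta$, where $k$ can be anything from $1$ to $p$. We ask when their posterior distribution is close in total variation to the normal law predicted by the Bernstein–von Mises theorem.

Ghosal (1999) proved such an approximation for $k=p$ when $\log f$ is three times differentiable. For typical designs his condition is $p^4\log p/n\to0$. He suggested that less might be needed for a linear functional, especially in a weaker metric. For general smooth models, Spokoiny (2013) and Panov and Spokoiny (2015) obtained the condition $p^3/n\to0$, the latter for marginal posteriors. Katsevich (2023a) reached $p^2/n\to0$, up to a model-dependent factor, for generalized linear and multinomial models, where the log-likelihood is smooth and concave. Related bounds for the Laplace approximation are due to Kasprzak *et al.* (2025) and Katsevich (2023b). Dimensions up to $n/\log n$ can be handled when the likelihood is Gaussian (Bontemps 2011; Yano and Kato 2020). When $p/n$ has a positive limit, Sáenz and Sur (2026) describe fixed-dimensional marginals in generalized linear models with Gaussian designs and strongly log-concave priors; the classical limit then fails. We know of no published result for (1.1) with a general error density that goes beyond $p^2/n\to0$.

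Here we show that a fixed number of functionals has an asymptotically normal posterior, in total variation, as soon as the largest leverage is $o(1/\log n)$. This allows any $p=o(n/\log n)$. We assume only that $f$ has finite Fisher information, so it may be skewed, multimodal, non-smooth or without moments. For general $k$ we give a sufficient condition, which is also necessary when $f$ is non-normal and its score has a finite fourth moment. The condition $p^2/n\to0$ turns out to be the case $k=p$ of the condition $kp/n\to0$ for smooth densities. Rougher densities have different thresholds, which we determine.

The log-likelihood need not be close to a quadratic in these dimensions, and we do not expand it. We start from the classical identification of the flat-prior posterior with the conditional law of the errors given the residuals (Pitman 1939; see Port and Stone 1974 for the role of Fisher information). As in Kasprzak *et al.* (2025) and Katsevich (2023a), a functional inequality reduces total variation to a comparison of scores. The Stein approach of Rosa (2026) is also related. We compare the scores through a one-step correction (Bickel 1975) of an estimator of Huber's (1973) type, with sample splitting as in Schick (1986). The remainder of this correction can have a large mean. The main point is that this mean cancels between the true errors and their posterior copy, so only a variance has to be bounded.

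Section 2 contains the assumptions and theorems, and deduces the theorems from seven lemmas. The lemmas are proved in Section 3. Standard tools are stated in Appendix 1.

Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. We write $[x]_a=\max\{-a,\min(a,x)\}$, and $W^{1,1}$ for the integrable functions with integrable weak gradient. The letters $B$ and $c$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on $f$. A sequence is called *negligible* if it is $O(n^{-m})$ for every $m$.

## 2. Main results

### 2.1. Set-up and assumptions

The design, the prior, the true value $\boldsymbol\beta_0$ and the $k\times p$ matrix $\mathbf C$ of rank $k$ may depend on $n$. The density $f$ is fixed. Let $\mathbf A_n=\sum_i\mathbf x_i\mathbf x_i^{\mathrm T}$ be non-singular, and put

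$$\mathbf z_i=\mathbf A_n^{-1/2}\mathbf x_i,\qquad h_{ij}=\mathbf z_i^{\mathrm T}\mathbf z_j,\qquad h_i=h_{ii},\qquad \eta_n^2=\max_ih_i.$$

The $h_i$ are the leverages. The matrix $\mathbf Z$ with rows $\mathbf z_i^{\mathrm T}$ satisfies $\mathbf Z^{\mathrm T}\mathbf Z=\mathbf I$. Indices with $\mathbf x_i=\mathbf 0$ are omitted from all sums. Define also

$$\mathbf Q=(\mathbf C\mathbf A_n^{-1}\mathbf C^{\mathrm T})^{-1/2}\mathbf C\mathbf A_n^{-1/2},\qquad \mathbf w_i=\mathbf Q\mathbf z_i,\qquad g_i=\|\mathbf w_i\|^2.$$

The rows of $\mathbf Q$ are orthonormal, and every matrix with orthonormal rows arises in this way. We have

$$g_i\le h_i,\qquad\sum_ig_i=k,\qquad\sum_jh_{ij}^2=h_i,\qquad\sum_jh_{ij}\mathbf w_j=\mathbf w_i.$$

The normalized parameter is $\mathbf u=\mathbf A_n^{1/2}(\boldsymbol\beta-\boldsymbol\beta_0)$, and the normalized parameter of interest is

$$\mathbf v=\mathbf Q\mathbf u=(\mathbf C\mathbf A_n^{-1}\mathbf C^{\mathrm T})^{-1/2}\mathbf C(\boldsymbol\beta-\boldsymbol\beta_0).$$

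We use three conditions, of which the first is in force throughout.

(A1) The density $f$ is absolutely continuous, and its score $\psi=-f'/f$ (set to zero where $f=0$) satisfies $\gamma=\mathrm E\psi^2(\epsilon_1)<\infty$.

(A2) $\eta_n^2\log n\to0$.

(A3) Either the prior is flat on $\mathbb R^p$, or it has a probability density $\pi$ with the following properties, for constants $K$ and $M$.

* (i) $\pi(\boldsymbol\beta)=0$ unless $\max_i|\mathbf x_i^{\mathrm T}(\boldsymbol\beta-\boldsymbol\beta_0)|\le K$.
* (ii) $\pi(\boldsymbol\beta_0)\ge n^{-Mp}(\det\mathbf A_n)^{1/2}$.
* (iii) Put $\ell(\mathbf u)=\log\{\pi(\boldsymbol\beta_0+\mathbf A_n^{-1/2}\mathbf u)/\pi(\boldsymbol\beta_0)\}$. There are vectors $\mathbf b_n$ with $\|\mathbf b_n\|\to0$ such that, for every $C>0$,
$$\sup_{\mathbf u\in E_C}\{\ell(\mathbf u)-\mathbf b_n^{\mathrm T}\mathbf u\}\to0,\qquad\inf_{\mathbf u\in N_C}\{\ell(\mathbf u)-\mathbf b_n^{\mathrm T}\mathbf u\}\to0.$$

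Here $E_C=\{\mathbf u:\|\mathbf u\|\le C(p\log n)^{1/2}\}$ and $N_C=\{\mathbf u:|\mathbf z_i^{\mathrm T}\mathbf u|\le C(h_i\log n)^{1/2}\text{ for all }i\}$. Since $\sum_ih_i=p$, we have $N_C\subset E_C$.

For smooth priors, (A3) imposes no further restriction on $p$. Suppose that the eigenvalues of $\mathbf A_n$ are of order $n$, and let $\pi\propto\exp(-V)$ on $\{\boldsymbol\beta:\max_i|\mathbf x_i^{\mathrm T}\boldsymbol\beta|\le K'\}$, where $\max_i|\mathbf x_i^{\mathrm T}\boldsymbol\beta_0|\le K_0<K'$. Let the Hessian of $V$ have bounded operator norm and let $\|\nabla V(\boldsymbol\beta_0)\|=O(p^{1/2})$. The support has bounded diameter, which gives (ii). With $\mathbf b_n=-\mathbf A_n^{-1/2}\nabla V(\boldsymbol\beta_0)$, both quantities in (iii) are $O(p\log n/n)$ under (A2), and this tends to zero because $\eta_n^2\ge p/n$.

Under (A1), the function $s=f^{1/2}$ is locally absolutely continuous and $s'=-\psi s/2\in L^2(\mathbb R)$. With $\hat s$ the unitary Fourier transform of $s$, define

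$$\omega(h)=\int\frac{h\lambda^2}{1+h\lambda^2}\,\lambda^2|\hat s(\lambda)|^2\,\mathrm d\lambda=\frac14\int\exp(-|y|)\,\|s'(\cdot+h^{1/2}y)-s'\|_2^2\,\mathrm dy.\tag{2.1}$$

As $h\downarrow0$, $\omega(h)$ decreases to zero and $\omega(h)/h$ increases to $\|s''\|_2^2\in(0,\infty]$. The quantity that governs the approximation is

$$\rho_n=\sum_{i=1}^ng_i\,\omega(h_i).\tag{2.2}$$

Since $\omega(h_i)\ge\omega(1)g_i$, it satisfies

$$\omega(1)/n\le\rho_n\le k\,\omega(\eta_n^2).\tag{2.3}$$

Finally, let $\boldsymbol\Delta_n=\sum_i\psi(\epsilon_i)\mathbf z_i$, let $\pi_n^*$ and $q_n$ be the posterior densities of $\mathbf u$ and $\mathbf v$, and put

$$d_n=\int|q_n(\mathbf v)-\phi(\mathbf v;\gamma^{-1}\mathbf Q\boldsymbol\Delta_n,\gamma^{-1}\mathbf I)|\,\mathrm d\mathbf v,\tag{2.4}$$

where $\phi(\cdot;\boldsymbol\mu,\boldsymbol\Sigma)$ is the $N(\boldsymbol\mu,\boldsymbol\Sigma)$ density. For $\mathbf C=\mathbf I$, this is the distance in Theorem 2.1 of Ghosal (1999). Probabilities are computed under $\boldsymbol\beta_0$.

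### 2.2. Statements of the results

**Theorem 2.1.** *Assume* (A1)–(A3). *There are a constant $B$, depending only on $f$, and a sequence $\alpha_n\to0$ such that, for all large $n$ and all choices of $k$ and $\mathbf C$,*

$$\mathrm Ed_n\le B\rho_n^{1/2}+\alpha_n.\tag{2.5}$$

*For the flat prior one can take $\alpha_n=0$. In particular $d_n\to_p0$ whenever $\rho_n\to0$, and this is always so when $k$ is bounded.*

For normal errors and a flat prior, $d_n=0$. For other errors there is a converse.

**Theorem 2.2.** *Assume* (A1), *that $f$ is not a normal density, and that $\mathrm E\psi^4(\epsilon_1)<\infty$.*

(a) *Under* (A2) *and* (A3), *$d_n\to_p0$ if and only if $\rho_n\to0$.*

(b) *For the flat prior, $k=1$ and an arbitrary design, $d_n\to_p0$ implies $\sum_ig_ih_i\to0$.*

The proofs use the following coupling. Put $F(\mathbf t)=\prod_if(t_i)$, and call the translates of the column space of $\mathbf Z$ *fibres*. The flat-prior posterior density of $\mathbf u$ is

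$$\pi_n^0(\mathbf u)=F(\boldsymbol\epsilon-\mathbf Z\mathbf u)\Big/\int F(\boldsymbol\epsilon-\mathbf Z\mathbf t)\,\mathrm d\mathbf t.$$

The denominator is the density of the least-squares residual vector at its observed value, so it is almost surely positive and finite.

Given $\boldsymbol\epsilon$, draw $\mathbf u$ from $\pi_n^0$ and set $\mathbf v=\mathbf Q\mathbf u$ and $\tilde{\boldsymbol\epsilon}=\boldsymbol\epsilon-\mathbf Z\mathbf u$. The conditional density of $\tilde{\boldsymbol\epsilon}$ is the normalized restriction of $F$ to the fibre through $\boldsymbol\epsilon$. Hence $\boldsymbol\epsilon$ and $\tilde{\boldsymbol\epsilon}$ are independent and identically distributed given the fibre. In particular, $\tilde{\boldsymbol\epsilon}$ also has density $F$. Define

$$\mathbf D=\sum_i\mathbf w_i\{\psi(\epsilon_i)-\psi(\tilde\epsilon_i)\}-\gamma\mathbf v.\tag{2.6}$$

The first lemma shows that $\mathbf D$ controls $d_n$ from both sides.

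**Lemma 2.1.** *For the flat prior, every design and every $R>0$,*

$$c\,\mathrm E\min(1,\|\mathbf D\|)\le\mathrm Ed_n\le B\,\mathrm E(\|\mathbf D\|;\|\mathbf v\|\le2R)+\frac BR+2P(\|\mathbf v\|>R).$$

Next we replace the score by a function that tolerates shifts of order $h^{1/2}$.

**Lemma 2.2.** *For each $h\in(0,1]$ there is a bounded continuous function $\psi_h$ such that, for all real $a$,*

$$\sigma_h(a):=\mathrm E\{\psi(\epsilon_1)-\psi_h(\epsilon_1-a)\}^2\le64(1+a^2/h)^2\omega(h).$$

The third lemma supplies a preliminary estimator which is equivariant with high probability and has Gaussian concentration, whatever the tails of $f$. Let $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_n)$ be independent of $(\boldsymbol\epsilon,\mathbf u)$, and put $\mathbf e=\boldsymbol\epsilon+\boldsymbol\xi$ and $\tilde{\mathbf e}=\tilde{\boldsymbol\epsilon}+\boldsymbol\xi=\mathbf e-\mathbf Z\mathbf u$.

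**Lemma 2.3.** *Assume* (A2), *fix $K\ge0$, and let $J\subset\{1,\ldots,n\}$ satisfy $\sum_{i\in J}\mathbf z_i\mathbf z_i^{\mathrm T}\succeq\mathbf I/3$. For large $n$ there are a map $\boldsymbol\Gamma:\mathbb R^n\to\mathbb R^p$, depending only on the coordinates in $J$, and a set $G\subset\mathbb R^n$ with the following properties.*

(a) *$\boldsymbol\Gamma(\mathbf e)$ is a $B$-Lipschitz function of a standard normal vector, where $B$ depends only on $f$ and $K$, and $\|\mathrm E\boldsymbol\Gamma(\mathbf e)\|\le1$.*

(b) *$P(\mathbf e\notin G)$ is negligible, and $\|\boldsymbol\Gamma\|\le n^{1/2}$ on $G$.*

(c) *Let $\mathbf a\in G$ and $\mathbf t\in\mathbb R^p$. If $\mathbf a-\mathbf Z\mathbf t\in G$ or $\max_i|\mathbf z_i^{\mathrm T}\mathbf t|\le K$, then $\boldsymbol\Gamma(\mathbf a)-\boldsymbol\Gamma(\mathbf a-\mathbf Z\mathbf t)=\mathbf t$.*

Together these two lemmas give the central estimate.

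**Lemma 2.4.** *Assume* (A2). *For large $n$ there is an event $\Omega$, not depending on $\mathbf C$, such that $P(\Omega^c)$ is negligible, $\|\mathbf u\|\le2n^{1/2}$ on $\Omega$, and $\mathrm E(\|\mathbf D\|^2;\Omega)\le B\rho_n$.*

The prior can be removed from the entire posterior, even when that posterior is far from normal.

**Lemma 2.5.** *Under* (A2) *and* (A3), $\alpha_n:=\mathrm E\int|\pi_n^*-\pi_n^0|\,\mathrm d\mathbf u\to0$.

The last two lemmas serve the converse. They construct a second-order score, in the spirit of Bhattacharyya (1946), that is correlated with $\mathbf D$. Expectations of functions on $\mathbb R$ refer to the density $f$.

**Lemma 2.6.** *Let $f$ be as in Theorem* 2.2. *Take either $\varpi(h)=h$ and $h_0=1$, or $\varpi=\omega$ and $h_0>0$ sufficiently small. For $0<h\le h_0$ there is a bounded, locally absolutely continuous function $r_h$ with $\mathrm Er_h=0$ such that $\theta_h=r_h\psi-r_h'$ satisfies*

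$$\mathrm E(\theta_h\psi)\ge c\varpi(h),\qquad\mathrm E\theta_h^2+\frac{\mathrm Er_h^2}h\le B\varpi(h),\qquad\mathrm E\theta_h^4+\frac{\mathrm Er_h^4}{h^2}\le\frac{B\varpi(h)}h.\tag{2.7}$$

Let $\mathbf D_R$ be defined as in (2.6), with $\mathbf v$ replaced by $\mathbf v_R=\mathbf v\min(1,R/\|\mathbf v\|)$.

**Lemma 2.7.** *In the setting of Lemma* 2.6, *let $\eta_n^2\le h_0$ and $\tau=\sum_ig_i\varpi(h_i)$. There is a random vector $\mathbf T\in\mathbb R^k$ with $\mathrm E\|\mathbf T\|^4\le B(\tau^2+\tau)$ such that, for all $R>0$,*

$$\mathrm E(\mathbf T^{\mathrm T}\mathbf D_R)\ge c\tau-B\{\tau P(\|\mathbf v\|>R)\}^{1/2}.\tag{2.8}$$

### 2.3. Proof of the main theorems

**Proof of Theorem 2.1.** Passing to a marginal does not increase the $L^1$ distance. By Lemma 2.5, it therefore suffices to treat the flat prior.

Apply Lemma 2.1 with $R=n$. Each of the two score sums in (2.6) has second moment $\gamma k$, so $\mathrm E(\|\mathbf D\|^2;\|\mathbf v\|\le2n)\le Bn^2$. Splitting according to the event $\Omega$ of Lemma 2.4 and using the Cauchy–Schwarz inequality gives

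$$\mathrm Ed_n\le B\rho_n^{1/2}+BnP(\Omega^c)^{1/2}+B/n+2P(\Omega^c).$$

For large $n$ the last three terms total at most $B/n$, which is at most $B\rho_n^{1/2}$ by (2.3). If $k$ is bounded, then $\rho_n\le k\omega(\eta_n^2)\to0$. □

**Proof of Theorem 2.2.** (a) Only necessity remains. Suppose that $d_n\to_p0$ but $\rho_n\ge c_0>0$ along a subsequence. By Lemma 2.5 we may take the prior to be flat.

The quantity $\rho_n$ is a sum of contributions from the rows of $\mathbf Q$, each at most $\omega(1)$. Deleting rows does not increase $d_n$. We may thus assume that $c_0\le\rho_n\le c_0+\omega(1)$.

Use Lemma 2.7 with $\varpi=\omega$ and $R=n$. Then $\mathrm E\|\mathbf T\|^4$ is bounded, and $\liminf\mathrm E(\mathbf T^{\mathrm T}\mathbf D_R)>0$ because $P(\|\mathbf v\|>n)\to0$.

On the other hand, $\|\mathbf D\|\to_p0$ by Lemma 2.1. On $\Omega$ we have $\mathbf D_R=\mathbf D$, and $\mathrm E(\|\mathbf D\|^2;\Omega)$ is bounded by Lemma 2.4. Thus $\mathrm E(\|\mathbf D_R\|^{4/3};\Omega)\to0$. Also

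$$\mathrm E(\|\mathbf D_R\|^{4/3};\Omega^c)\le(Bn^2)^{2/3}P(\Omega^c)^{1/3}\to0.$$

Hölder's inequality now gives $\mathrm E(\mathbf T^{\mathrm T}\mathbf D_R)\to0$, a contradiction.

(b) Here all the vectors are scalars. Suppose that $d_n\to_p0$ but $\tau=\sum_ig_ih_i\in[c_0,1]$ along a subsequence. Again $D\to_p0$. The variable $U=\sum_iw_i\{\psi(\epsilon_i)-\psi(\tilde\epsilon_i)\}$ has $\mathrm EU^2\le4\gamma$, and $\gamma v=U-D$. Hence, for fixed $R$, we have $\limsup P(|v|>R)\le B/R^2$ and

$$|D_R|=\bigl|U-[U-D]_{\gamma R}\bigr|\le|U|\,1\{|U|>\gamma R\}+\min(|D|,2\gamma R).$$

Take $T$ from Lemma 2.7 with $\varpi(h)=h$. Hölder's inequality gives $\limsup\mathrm E|TD_R|\le BR^{-1/2}$. Then (2.8) yields $cc_0\le BR^{-1/2}+BR^{-1}$, which is false for large $R$. □

### 2.4. Some remarks

The case $k=1$ justifies the usual Bayesian intervals.

**Corollary 2.1.** *Assume* (A1)–(A3), *and let $\mathbf c_n\in\mathbb R^p$ be any non-zero vectors. If $m_n$ is a posterior median of $\mathbf c_n^{\mathrm T}\boldsymbol\beta$, then*

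$$(\mathbf c_n^{\mathrm T}\mathbf A_n^{-1}\mathbf c_n)^{-1/2}(m_n-\mathbf c_n^{\mathrm T}\boldsymbol\beta_0)\to N(0,\gamma^{-1})$$

*in distribution. The coverage probability of an equal-tailed credible interval for $\mathbf c_n^{\mathrm T}\boldsymbol\beta$ tends to its nominal level.*

**Proof.** By Theorem 2.1, the posterior $a$-quantile of $v$ is $\gamma^{-1}\mathbf Q\boldsymbol\Delta_n+\gamma^{-1/2}\Phi^{-1}(a)+o_p(1)$, where $\Phi$ is the standard normal distribution function. Since $\max_ig_i\to0$, the Lindeberg theorem gives $\mathbf Q\boldsymbol\Delta_n\to N(0,\gamma)$. Both claims follow. □

**Remark 2.1.** Consider a fixed $f$ and the regime $\log n=O(\log p)$, for which Ghosal (1999) writes out his proof. His assumptions then imply (A1)–(A3) with $\mathbf b_n=\mathbf 0$. They also give $\mathrm E\psi'^2<\infty$. Integration by parts yields

$$\mathrm E[\psi]_a^4\le\mathrm E(\psi[\psi]_a^3)\le3(\mathrm E[\psi]_a^4\,\mathrm E\psi'^2)^{1/2},$$

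so $\mathrm E\psi^4<\infty$ and $s''=(\psi^2/4-\psi'/2)s\in L^2(\mathbb R)$. Hence $\omega(h)\asymp h$. For $k=p$ and non-normal $f$, the exact condition under (A2) is therefore $\sum_ih_i^2\to0$. This follows from $p\eta_n^2\to0$, whereas his theorem requires $p^3(\log p)\eta_n^2\to0$.

**Remark 2.2.** Call a design balanced if all leverages are of order $p/n$. Then (A2) reads $p\log n/n\to0$, and $\rho_n\asymp k\omega(p/n)$. In this range, Theorem 2.2(a) gives the following necessary and sufficient conditions.

| Error density | Order of $\omega(h)$ | $k$ functionals | Entire parameter |
|---|---|---|---|
| Logistic, Student, Cauchy, Gumbel | $h$ | $kp/n\to0$ | $p^2/n\to0$ |
| Laplace | $h^{1/2}$ | $k^2p/n\to0$ | $p^3/n\to0$ |
| $\propto\exp(-\lvert x\rvert^a)$, $3/4<a<3/2$ | $h^{a-1/2}$ | $k(p/n)^{a-1/2}\to0$ | $p^{2a+1}/n^{2a-1}\to0$ |

For the last two rows, the substitution $x=ty$ shows that $\|s'(\cdot+t)-s'\|_2^2\asymp|t|^{2a-1}$ for small $t$, with $a=1$ in the Laplace case. By Theorem 2.2(b), even one functional requires $p/n\to0$ under the flat prior. So (A2) is within a factor $\log n$ of what is necessary. We do not close this logarithmic gap.

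**Remark 2.3.** The centre in (2.4) cannot in general be replaced by the maximum likelihood estimate. Take $p$ populations with locations $\beta_j$, each of size $m=n/p$, and let $f(x)=\exp\{x-\exp(x)\}$. The error of the maximum likelihood estimate of $\beta_j$ is the logarithm of an average of $m$ standard exponential variables. Its mean is asymptotic to $-1/(2m)$ and its variance to $1/m$.

For the functional $p^{-1}\sum_j\beta_j$, the error multiplied by $n^{1/2}$ thus has mean asymptotic to $-p/(2n^{1/2})$ and variance tending to one. When $n^{1/2}\ll p\ll n/\log n$, this normalized error diverges, while the flat-prior posterior remains normal and correctly centred.

**Remark 2.4.** Theorem 2.2 concerns the centre and covariance in (2.4). It does not exclude approximation by a different normal law beyond the stated thresholds. We have also not treated an unknown scale parameter or a density $f$ that changes with $n$.

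## 3. Proof of the lemmas

**Proof of Lemma 2.1.** Since $f'\in L^1$, we have $F\in W^{1,1}(\mathbb R^n)$, and its restriction to almost every fibre belongs to $W^{1,1}$. So, almost surely, $\pi_n^0\in W^{1,1}(\mathbb R^p)$ with gradient $\pi_n^0(\mathbf u)\sum_i\mathbf z_i\psi(\epsilon_i-\mathbf z_i^{\mathrm T}\mathbf u)$. Integrating over the null space of $\mathbf Q$ shows that $q_n\in W^{1,1}(\mathbb R^k)$ and

$$\nabla q_n(\mathbf v)=q_n(\mathbf v)\,\mathrm E\Bigl\{\sum_i\mathbf w_i\psi(\tilde\epsilon_i)\Bigm|\boldsymbol\epsilon,\mathbf v\Bigr\}.$$

The normal density $\nu$ in (2.4) has $\nabla\log\nu=\mathbf Q\boldsymbol\Delta_n-\gamma\mathbf v$. Therefore

$$\nu\,\nabla(q_n/\nu)=-q_n\,\mathrm E(\mathbf D\mid\boldsymbol\epsilon,\mathbf v).$$

Let $\kappa(\mathbf v)=\min\{1,(2-\|\mathbf v\|/R)_+\}$ and $a=\int\kappa q_n$. Lemma A.1(b), rescaled and applied to $\kappa q_n/\nu$, gives

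$$\int|\kappa q_n-a\nu|\le B\bigl\{\mathrm E(\kappa(\mathbf v)\|\mathbf D\|\mid\boldsymbol\epsilon)+R^{-1}\bigr\}.$$

Moreover, $\int|q_n-\kappa q_n|=\int|\nu-a\nu|=1-a\le P(\|\mathbf v\|>R\mid\boldsymbol\epsilon)$. Taking expectations proves the upper bound.

For the lower bound, put $\boldsymbol\mu(\boldsymbol\epsilon)=\sum_i\mathbf w_i\{\epsilon_i-\gamma^{-1}\psi(\epsilon_i)\}$. We have $\sum_i\mathbf w_i\tilde\epsilon_i=\sum_i\mathbf w_i\epsilon_i-\mathbf v$. Hence $d_n=d_n(\boldsymbol\epsilon)$ is the $L^1$ distance between $N(\boldsymbol\mu(\boldsymbol\epsilon),\gamma^{-1}\mathbf I)$ and the law of $\sum_i\mathbf w_i\tilde\epsilon_i$ given the fibre.

The vectors $\boldsymbol\epsilon$ and $\tilde{\boldsymbol\epsilon}$ lie in the same fibre, and $\boldsymbol\mu(\tilde{\boldsymbol\epsilon})-\boldsymbol\mu(\boldsymbol\epsilon)=\mathbf D/\gamma$. By the triangle inequality,

$$d_n(\boldsymbol\epsilon)+d_n(\tilde{\boldsymbol\epsilon})\ge4\Phi\bigl(\tfrac12\gamma^{-1/2}\|\mathbf D\|\bigr)-2\ge c\min(1,\|\mathbf D\|).$$

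The two terms on the left have the same expectation. □

**Proof of Lemma 2.2.** Put $t=h^{1/2}$ and write $\omega$ for $\omega(h)$. Let $\bar s$ be the convolution of $s$ with $(2t)^{-1}\exp(-|x|/t)$. Then $\bar s>0$, $|\bar s'|\le\bar s/t$, and the Fourier transform of $\bar s$ is $\hat s(\lambda)/(1+h\lambda^2)$. Plancherel's identity gives

$$\int s'(s'-\bar s')=\omega,\quad\|s'-\bar s'\|_2^2\le\omega,\quad\|s-\bar s\|_2^2\le h\omega,\quad\|\bar s''\|_2^2\le\omega/h.\tag{3.1}$$

The function $\bar s'^3/\bar s$ lies in $W^{1,1}(\mathbb R)$, so its derivative integrates to zero. Thus $\int\bar s'^4/\bar s^2=3\int\bar s''\bar s'^2/\bar s$, and

$$\|\bar s'^2/\bar s\|_2\le3\|\bar s''\|_2.\tag{3.2}$$

Inequalities of this kind are well known; see Lions and Villani (1995).

Set $\psi_h=-2\bar s'/\bar s$, so that $|\psi_h|\le2/t$. Let a subscript $a$ denote translation, $s_a=s(\cdot+a)$. Then $\sigma_h(a)=4\|s_a'-(\bar s'/\bar s)s_a\|_2^2$, and

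$$s_a'-\frac{\bar s'}{\bar s}s_a=(s'-\bar s')_a+(\bar s_a'-\bar s')-\frac{\bar s'}{\bar s}\bigl\{(s-\bar s)_a+(\bar s_a-\bar s-a\bar s')\bigr\}-a\frac{\bar s'^2}{\bar s}.$$

By (3.1), (3.2) and Taylor's formula, the four terms have $L^2$ norms at most $\omega^{1/2}$ times $1$, $|a|/t$, $1+a^2/(2h)$ and $3|a|/t$, respectively. These factors sum to at most $4(1+a^2/h)$. □

**Proof of Lemma 2.3.** Constants may depend on $K$ in this proof. Choose $S_0$ with $P(|e_1|\le S_0)\ge3/4$, and put $L=K+2$ and $S=S_0+K+L$. Define

$$G(x)=\Bigl\{\mathbf a\in\mathbb R^n:\sum_{i\in J}\mathbf z_i\mathbf z_i^{\mathrm T}1\{|a_i|\le x\}\succeq\mathbf I/8\Bigr\},\qquad G^+=G(S_0+K).$$

By Lemma A.2, $P\{\mathbf e\notin G(S_0)\}\le p\exp\{-1/(32\eta_n^2)\}$, which is negligible.

*Construction.* Let $\chi(x,y)=[x-[y]_L]_S-(y-[y]_L)$. This function has four properties:

* it is non-increasing and $1$-Lipschitz in $y$;
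* it is a $1$-Lipschitz function of $[x]_{S+L}$ for fixed $y$;
* it equals $x-y$ if $|x|\le S_0+K$;
* it equals $[x-y]_S$ if $|y|\le L$.

Consequently, for $\mathbf a\in G^+$, the map

$$\boldsymbol\Psi_{\mathbf a}(\mathbf t)=-\sum_{i\in J}\mathbf z_i\chi(a_i,\mathbf z_i^{\mathrm T}\mathbf t)$$

is $1$-Lipschitz and is the gradient of a $\frac18$-strongly convex function. Its inverse is therefore $8$-Lipschitz and is the gradient of the convex conjugate, which is $1$-strongly convex. For $\mathbf a,\mathbf a'\in G^+$, $\boldsymbol\mu\in\mathbb R^p$ and $\mathbf t'=\boldsymbol\Psi_{\mathbf a'}^{-1}(\boldsymbol\mu)$, we get

$$\|\boldsymbol\Psi_{\mathbf a}^{-1}(\boldsymbol\mu)-\mathbf t'\|\le8\|\boldsymbol\Psi_{\mathbf a'}(\mathbf t')-\boldsymbol\Psi_{\mathbf a}(\mathbf t')\|\le8\Bigl\{\sum_{i\in J}([a_i]_{S+L}-[a_i']_{S+L})^2\Bigr\}^{1/2}.\tag{3.3}$$

In particular, $\boldsymbol\Psi_{\mathbf a}^{-1}(\boldsymbol\mu)$ is bounded in $\mathbf a\in G^+$. The map $\boldsymbol\mu\mapsto\mathrm E\{\boldsymbol\Psi_{\mathbf e}^{-1}(\boldsymbol\mu)\mid\mathbf e\in G^+\}$ is the gradient of a strongly convex function, so it has a zero. Fix $\boldsymbol\mu$ at this zero, and set $\boldsymbol\Gamma(\mathbf a)=\boldsymbol\Psi_{\mathbf a}^{-1}(\boldsymbol\mu)$ on $G^+$. This choice removes the bias of the estimator.

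*Part* (a). The distribution function $\Lambda$ of $e_1$ has a positive continuous density. The variables $\zeta_i=\Phi^{-1}\{\Lambda(e_i)\}$ are independent standard normal. Since $\Lambda^{-1}\circ\Phi$ is a continuously differentiable bijection of $\mathbb R$, $[e_i]_{S+L}$ is a $B$-Lipschitz function of $\zeta_i$. By (3.3), $\boldsymbol\Gamma$ is a $B$-Lipschitz function of $(\zeta_i)_{i\in J}$ on the image of $G^+$. Extend it to the whole space by Lemma A.3.

Lemma A.1(a) gives $\mathrm E\|\boldsymbol\Gamma-\mathrm E\boldsymbol\Gamma\|^2\le Bp$. As $\mathrm E(\boldsymbol\Gamma;\mathbf e\in G^+)=\mathbf 0$,

$$P(\mathbf e\in G^+)\|\mathrm E\boldsymbol\Gamma\|=\|\mathrm E(\boldsymbol\Gamma-\mathrm E\boldsymbol\Gamma;\mathbf e\notin G^+)\|\le\{BpP(\mathbf e\notin G^+)\}^{1/2}\to0.$$

This proves (a). By Lemma A.1(a), it also follows that

$$P\{|\mathbf z_i^{\mathrm T}\boldsymbol\Gamma(\mathbf e)|>(1+x)h_i^{1/2}\}\le2\exp(-cx^2),\qquad x>0,\ 1\le i\le n.\tag{3.4}$$

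*Part* (b). Let $G=G(S_0)\cap\{\mathbf a:\max_{i\le n}|\mathbf z_i^{\mathrm T}\boldsymbol\Gamma(\mathbf a)|\le1\}$. By (3.4) and (A2), $P(\mathbf e\notin G)$ is negligible. On $G$ we have $\|\boldsymbol\Gamma\|=\|\mathbf Z\boldsymbol\Gamma\|\le n^{1/2}$.

*Part* (c). Put $\mathbf a'=\mathbf a-\mathbf Z\mathbf t$. Suppose first that $\max_i|\mathbf z_i^{\mathrm T}\mathbf t|\le K$. Then $\mathbf a'\in G^+$ and $|\mathbf z_i^{\mathrm T}\{\boldsymbol\Gamma(\mathbf a)-\mathbf t\}|\le L$ for all $i$. The fourth property of $\chi$ gives $\boldsymbol\Psi_{\mathbf a'}\{\boldsymbol\Gamma(\mathbf a)-\mathbf t\}=\boldsymbol\Psi_{\mathbf a}\{\boldsymbol\Gamma(\mathbf a)\}=\boldsymbol\mu$, as required.

Suppose instead that $\mathbf a'\in G$. By the same property, both $\boldsymbol\Gamma(\mathbf a)$ and $\boldsymbol\Gamma(\mathbf a')+\mathbf t$ solve

$$-\sum_{i\in J}\mathbf z_i[a_i-\mathbf z_i^{\mathrm T}\mathbf y]_S-\boldsymbol\mu=\mathbf 0$$

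in $\mathbf y$. The left-hand side is the gradient of a convex function. That function is strictly convex near $\boldsymbol\Gamma(\mathbf a)$, because $\mathbf a\in G(S_0)$ and $S_0+1<S$. Its minimizer is therefore unique, and the two solutions coincide. □

**Proof of Lemma 2.4.** Assign each index to $J_1$ or $J_2$ by a fair coin. By Lemma A.2, both sets satisfy the hypothesis of Lemma 2.3 with probability at least $1-2p\exp\{-1/(36\eta_n^2)\}$, which is positive for large $n$. Fix such a partition, and take $(\boldsymbol\Gamma_1,G_1)$ and $(\boldsymbol\Gamma_2,G_2)$ from that lemma with $K=0$.

Let $\Omega=\{\mathbf e,\tilde{\mathbf e}\in G_1\cap G_2\}$. Its complement has negligible probability. On $\Omega$,

$$\mathbf u=\boldsymbol\Gamma_j(\mathbf e)-\boldsymbol\Gamma_j(\tilde{\mathbf e}),\qquad j=1,2,\tag{3.5}$$

and so $\|\mathbf u\|\le2n^{1/2}$.

Put $a_i=\mathbf z_i^{\mathrm T}\boldsymbol\Gamma_2(\mathbf e)$ for $i\in J_1$ and $a_i=\mathbf z_i^{\mathrm T}\boldsymbol\Gamma_1(\mathbf e)$ for $i\in J_2$. Define

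$$\mathbf Y_j=\sum_{i\in J_j}\mathbf w_i\{\psi(\epsilon_i)-\psi_{h_i}(\epsilon_i-a_i)-\gamma a_i\},\qquad\mathbf Y=\mathbf Y_1+\mathbf Y_2.$$

Let $\tilde a_i$ and $\tilde{\mathbf Y}$ be the same functions of $(\tilde{\boldsymbol\epsilon},\boldsymbol\xi)$. On $\Omega$, (3.5) gives $a_i-\tilde a_i=\mathbf z_i^{\mathrm T}\mathbf u=\epsilon_i-\tilde\epsilon_i$. The terms involving $\psi_{h_i}$ then cancel, and $\mathbf D=\mathbf Y-\tilde{\mathbf Y}$. Since $\mathbf Y$ and $\tilde{\mathbf Y}$ have the same distribution,

$$\mathrm E(\|\mathbf D\|^2;\Omega)\le4\mathrm E\|\mathbf Y-\mathrm E\mathbf Y\|^2\le8\sum_{j=1}^2\mathrm E\|\mathbf Y_j-\mathrm E\mathbf Y_j\|^2.\tag{3.6}$$

By symmetry it is enough to treat $\mathbf Y_1$. Given $\mathcal F=\sigma(e_i:i\in J_2)$, its summands are independent and the $a_i$, $i\in J_1$, are fixed. Hence

$$\mathrm E\|\mathbf Y_1-\mathrm E(\mathbf Y_1\mid\mathcal F)\|^2\le\sum_{i\in J_1}g_i\,\mathrm E\sigma_{h_i}(a_i).\tag{3.7}$$

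Since $\mathrm E\psi=0$, we have $\mathrm E(\mathbf Y_1\mid\mathcal F)=-\sum_{i\in J_1}\mathbf w_im_i(a_i)$, where

$$m_i(a)=\int\psi_{h_i}(x)f(x+a)\,\mathrm dx+\gamma a.$$

As $\psi_{h_i}$ is bounded and $f'\in L^1$, the function $m_i$ has the bounded continuous derivative

$$m_i'(a)=\mathrm E\bigl(\psi(\epsilon_1)\{\psi(\epsilon_1)-\psi_{h_i}(\epsilon_1-a)\}\bigr).$$

Thus $m_i'(a)^2\le\gamma\sigma_{h_i}(a)$.

For each coordinate $l\le k$, the function $\mathbf t\mapsto\sum_{i\in J_1}w_{il}m_i(\mathbf z_i^{\mathrm T}\mathbf t)$ has gradient $\sum_{i\in J_1}w_{il}m_i'(\mathbf z_i^{\mathrm T}\mathbf t)\mathbf z_i$. Because $\mathbf Z$ has operator norm one, the squared norm of this gradient is at most $\sum_{i\in J_1}w_{il}^2m_i'(\mathbf z_i^{\mathrm T}\mathbf t)^2$. Compose with $\boldsymbol\Gamma_2$, apply Lemma 2.3(a) and the variance inequality in Lemma A.1(a), and sum over $l$. This gives

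$$\mathrm E\|\mathrm E(\mathbf Y_1\mid\mathcal F)-\mathrm E\mathbf Y_1\|^2\le B\sum_{i\in J_1}g_i\,\mathrm E\sigma_{h_i}(a_i).\tag{3.8}$$

Finally, $\mathrm Ea_i^4\le Bh_i^2$ by (3.4), so $\mathrm E\sigma_{h_i}(a_i)\le B\omega(h_i)$ by Lemma 2.2. Combining (3.6)–(3.8) completes the proof. □

**Proof of Lemma 2.5.** Only a proper prior needs attention, and constants may depend on $K$ and $M$. Since $\pi_n^*\propto\exp(\ell)\pi_n^0$,

$$\int|\pi_n^*-\pi_n^0|\le2\min\Bigl\{1,\int|\exp(\ell)-1|\pi_n^0\Bigr\}.$$

(If the normalizing constant vanishes, this holds with any definition of $\pi_n^*$.) It suffices to show that the last integral tends to zero in probability. Take $\boldsymbol\Gamma$ and $G$ from Lemma 2.3, with $J=\{1,\ldots,n\}$ and $K$ as in (A3). Let $C$ be a large constant.

*The central region.* With probability tending to one, $\mathbf u=\boldsymbol\Gamma(\mathbf e)-\boldsymbol\Gamma(\tilde{\mathbf e})$. By (3.4), $P(\mathbf u\in N_C)\to1$ if $C$ is large. Also $\mathbf b_n^{\mathrm T}\mathbf u\to_p0$, since $\operatorname{var}\{\mathbf b_n^{\mathrm T}\boldsymbol\Gamma(\mathbf e)\}\le B\|\mathbf b_n\|^2$. Hence (A3)(iii) gives

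$$X:=\exp\{\ell(\mathbf u)\}1\{\mathbf u\in E_C,\ \mathbf e\in G\}\to_p1.$$

If $X\ne0$, then $\max_i|\mathbf z_i^{\mathrm T}\mathbf u|\le K$ by (A3)(i), and $\mathbf u=\boldsymbol\Gamma(\mathbf e)-\boldsymbol\Gamma(\tilde{\mathbf e})$ by Lemma 2.3(c). So, for large $n$,

$$X\le2\exp\bigl(\mathbf b_n^{\mathrm T}\{\boldsymbol\Gamma(\mathbf e)-\boldsymbol\Gamma(\tilde{\mathbf e})\}\bigr).$$

The Cauchy–Schwarz inequality and Lemma A.1(a) give $\mathrm EX^2\le4\exp(B\|\mathbf b_n\|^2)$. Thus $\mathrm E|X-1|\to0$. Conditioning on $(\boldsymbol\epsilon,\boldsymbol\xi)$, we obtain

$$\int|\exp(\ell)1_{E_C}-1|\,\pi_n^0\to_p0.\tag{3.9}$$

*The tail region.* Let $L_n(\mathbf t)=F(\boldsymbol\epsilon-\mathbf Z\mathbf t)/F(\boldsymbol\epsilon)$, so that $\pi_n^0=L_n/\int L_n$. We bound the denominator in the manner of Ibragimov and Has'minskii (1981, Lemma I.5.1). We have

$$\mathrm E|L_n(\mathbf t)-1|\le\int|F(\mathbf a-\mathbf Z\mathbf t)-F(\mathbf a)|\,\mathrm d\mathbf a\le\mathrm E|\mathbf t^{\mathrm T}\boldsymbol\Delta_n|\le\gamma^{1/2}\|\mathbf t\|.$$

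Averaging over $\mathbf t\in[0,1/n]^p$ shows that $\int L_n\ge n^{-p}/2$ with probability tending to one.

Let $H=\{\mathbf a\in G:\|\boldsymbol\Gamma(\mathbf a)\|\le(p\log n)^{1/2}\}$. Since $\mathrm E\|\boldsymbol\Gamma(\mathbf e)\|^2\le Bp$, we have $P(\mathbf e\in H)\to1$. Fix $\mathbf t\notin E_C$ with $\ell(\mathbf t)>-\infty$. If $\mathbf e+\mathbf Z\mathbf t\in H$, then Lemma 2.3(c) gives $\boldsymbol\Gamma(\mathbf e)=\boldsymbol\Gamma(\mathbf e+\mathbf Z\mathbf t)-\mathbf t$, whose norm exceeds $(C-1)(p\log n)^{1/2}$. By Lemma A.1(a), for large $n$,

$$\mathrm E\{L_n(\mathbf t);\mathbf e\in H\}\le P(\mathbf e+\mathbf Z\mathbf t\in H)\le\exp\{-c(C-2)^2p\log n\}.$$

By (A3)(ii), $\int\exp(\ell)=(\det\mathbf A_n)^{1/2}/\pi(\boldsymbol\beta_0)\le n^{Mp}$. So, for large $C$,

$$\mathrm E\Bigl\{\int_{E_C^c}\exp(\ell)L_n;\ \mathbf e\in H\Bigr\}\le n^{-2p}.$$

Markov's inequality and the bound on the denominator yield $\int_{E_C^c}\exp(\ell)\pi_n^0\to_p0$. Together with (3.9), this proves the lemma. □

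**Proof of Lemma 2.6.** First let $\varpi(h)=h$. We claim that, for some smooth compactly supported $\varphi$, the function $r=\varphi-\mathrm E\varphi$ has $\mathrm E\{(r\psi-r')\psi\}\ne0$.

Otherwise $\int\varphi'f'=\int\varphi(\gamma-\psi^2)f$ for every such $\varphi$. Then $f'$ is absolutely continuous with $f''=(\psi^2-\gamma)f$, so $(\log f)''=-\gamma$ on each component of $\{f>0\}$. Since $f$ is continuous, such a component has no finite endpoint. Thus $f$ is normal, contrary to assumption.

Change the sign of $r$ if necessary and take $r_h=hr$. Then (2.7) holds. The same choice works for $\varpi=\omega$ if $\omega(h)/h$ is bounded.

It remains to treat $\varpi=\omega$ when $\omega(h)/h\to\infty$ as $h\downarrow0$. With $\bar s$ as in the proof of Lemma 2.2, and again writing $\omega=\omega(h)$, put

$$r=\frac{s-\bar s}{s+\bar s},\qquad\theta=r\psi-r'.$$

Then $|r|\le1$, and $\mathrm Er^4\le\mathrm Er^2\le\|s-\bar s\|_2^2\le h\omega$. Consequently

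$$\int r^2s'^2\le\int|r|s'^2\le\tfrac14(\mathrm Er^2\,\mathrm E\psi^4)^{1/2}=o(\omega).\tag{3.10}$$

Direct differentiation gives

$$s\theta=-r(1-r)s'-\tfrac12(1+r)^2(s'-\bar s').$$

By (3.1) and (3.10), it follows that $\mathrm E\theta^2\le B\omega$ and

$$\mathrm E(\theta\psi)=2\int r(1-r)s'^2+\int(1+r)^2s'(s'-\bar s')=\omega+o(\omega).$$

Where $s>0$ we also have $r'=s\bar s(s+\bar s)^{-2}(\psi_h-\psi)$, so $|\theta|\le2|\psi|+h^{-1/2}$. Therefore $\theta^4\le(4\psi)^4+4\theta^2/h$, and $\mathrm E\theta^4\le B\omega/h$.

Finally, take $r_h=r-\mathrm Er$, for which $\theta_h=\theta-(\mathrm Er)\psi$. Since $|\mathrm Er|\le(h\omega)^{1/2}=o(\omega)$, the preceding bounds give (2.7) for small $h$. □

**Proof of Lemma 2.7.** Write $r_i=r_{h_i}(\epsilon_i)$, $\theta_i=\theta_{h_i}(\epsilon_i)$ and $\psi_i=\psi(\epsilon_i)$. All three have mean zero; for $\theta_i$ this follows from $\theta_hf=-(r_hf)'$. Define

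$$T_i=\theta_i+h_i^{-1}r_i\sum_{j\ne i}h_{ij}\psi_j,\qquad\mathbf T=\sum_i\mathbf w_iT_i.$$

*The correlation.* By independence and (2.7),

$$\mathrm E\Bigl(\mathbf T^{\mathrm T}\sum_i\mathbf w_i\psi_i\Bigr)=\sum_ig_i\,\mathrm E(\theta_i\psi_i)\ge c\tau.\tag{3.11}$$

Let $\partial_i$ denote differentiation with respect to $\boldsymbol\epsilon$ in the direction $\mathbf Z\mathbf z_i=(h_{i1},\ldots,h_{in})^{\mathrm T}$, which is parallel to the fibres. Then $r_iF\in W^{1,1}(\mathbb R^n)$ and

$$T_iF=-h_i^{-1}\partial_i(r_iF).\tag{3.12}$$

Thus $\mathbf T$ has mean zero given the fibre. By conditional independence,

$$\mathrm E\Bigl\{\mathbf T^{\mathrm T}\sum_i\mathbf w_i\psi(\tilde\epsilon_i)\Bigr\}=0.\tag{3.13}$$

For fixed $\tilde{\boldsymbol\epsilon}$, the vector $\mathbf v=\sum_j\mathbf w_j(\epsilon_j-\tilde\epsilon_j)$ satisfies $\partial_i\mathbf v=\mathbf w_i$. Let $\mathbf J$ be the Jacobian of the bounded Lipschitz map $\mathbf v\mapsto\mathbf v_R$. Using (3.12) and integrating by parts on each fibre gives

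$$\mathrm E(\mathbf T^{\mathrm T}\mathbf v_R)=\mathrm E\operatorname{tr}(\mathbf M\mathbf J)=\mathrm E\operatorname{tr}\{\mathbf M(\mathbf J-\mathbf I)\},\qquad\mathbf M=\sum_ih_i^{-1}r_i\mathbf w_i\mathbf w_i^{\mathrm T},$$

where we used $\mathrm E\mathbf M=\mathbf 0$. If $\|\mathbf v\|<R$, then $\mathbf J=\mathbf I$. If $\|\mathbf v\|>R$, then $\mathbf J=(R/\|\mathbf v\|)(\mathbf I-\mathbf v\mathbf v^{\mathrm T}/\|\mathbf v\|^2)$. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, we therefore have, almost surely,

$$|\operatorname{tr}\{\mathbf M(\mathbf J-\mathbf I)\}|\le(|\operatorname{tr}\mathbf M|+\|\mathbf M\|_{\mathrm F})\,1\{\|\mathbf v\|>R\}.$$

By (2.7) and $g_i\le h_i$,

$$\mathrm E(\operatorname{tr}\mathbf M)^2=\mathrm E\|\mathbf M\|_{\mathrm F}^2=\sum_ig_i^2h_i^{-2}\mathrm Er_i^2\le B\tau.$$

Hence $|\mathrm E(\mathbf T^{\mathrm T}\mathbf v_R)|\le B\{\tau P(\|\mathbf v\|>R)\}^{1/2}$. With (3.11) and (3.13), this proves (2.8).

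*The fourth moment.* For independent centred random vectors, expanding the fourth power gives

$$\mathrm E\Bigl\|\sum_i\mathbf X_i\Bigr\|^4\le3\Bigl(\sum_i\mathrm E\|\mathbf X_i\|^2\Bigr)^2+\sum_i\mathrm E\|\mathbf X_i\|^4.\tag{3.14}$$

With (2.7) and $g_i\le h_i$, this yields $\mathrm E\|\sum_i\mathbf w_i\theta_i\|^4\le B(\tau^2+\tau)$.

The remaining part of $\mathbf T$ is four times the average, over all subsets $A$ of the indices, of

$$\mathbf T_A=\sum_{i\in A}\mathbf w_ih_i^{-1}r_iS_i,\qquad S_i=\sum_{j\notin A}h_{ij}\psi_j.$$

By (3.14), $\mathrm ES_i^4\le Bh_i^2$. Apply (3.14) conditionally on $(\epsilon_j)_{j\notin A}$, and then Minkowski's inequality, to obtain

$$\mathrm E\|\mathbf T_A\|^4\le3\Bigl\{\sum_{i\in A}g_ih_i^{-2}\mathrm Er_i^2\,(\mathrm ES_i^4)^{1/2}\Bigr\}^2+\sum_{i\in A}g_i^2h_i^{-4}\mathrm Er_i^4\,\mathrm ES_i^4\le B(\tau^2+\tau).$$

Jensen's inequality completes the proof. □

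## Appendix 1

The following known results were used above.

**Lemma A.1.** *Let $\boldsymbol\zeta$ be standard normal in $\mathbb R^d$, let $\Xi:\mathbb R^d\to\mathbb R$, and put $Y=\Xi(\boldsymbol\zeta)-\mathrm E\,\Xi(\boldsymbol\zeta)$.*

(a) *If $\Xi$ is $L$-Lipschitz, then $\mathrm EY^2\le\mathrm E\|\nabla\Xi(\boldsymbol\zeta)\|^2$, $\mathrm E\exp(Y)\le\exp(L^2/2)$, and $P(Y>x)\le\exp\{-x^2/(2L^2)\}$ for $x>0$.*

(b) *If $\Xi\in W^{1,1}(\mathbb R^d)$ has compact support, then $\mathrm E|Y|\le(\pi/2)^{1/2}\mathrm E\|\nabla\Xi(\boldsymbol\zeta)\|$.*

For (a), see Boucheron *et al.* (2013, Theorems 3.20, 5.5 and 5.6). Part (b) is the Maurey–Pisier inequality (Pisier 1986, Chapter 2), extended from smooth functions by mollification.

**Lemma A.2** (Tropp 2012). *Let $\mathbf X_i$ be independent positive semidefinite $p\times p$ matrices of operator norm at most $b$, and let $\sum_i\mathrm E\mathbf X_i\succeq\mu\mathbf I$. For $0<\delta<1$, the smallest eigenvalue of $\sum_i\mathbf X_i$ is at most $(1-\delta)\mu$ with probability at most $p\exp\{-\delta^2\mu/(2b)\}$.*

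**Lemma A.3** (Kirszbraun 1934). *An $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^p$ has an $L$-Lipschitz extension to $\mathbb R^d$.*
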